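# NEARLY LINEAR DIAMETER OF DUAL TRANSHIPMENT POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler and Cosares proved that the dual transhipment polytope of a complete directed graph on $m+1$ nodes has diameter at most $m^2$. This bound is lowered to $2m(1+\ln m)$, and the new bound is shown to hold for every network that contains a spanning branching. Over this larger class, which includes unbounded polyhedra, the order $m\log m$ is best possible. For a connected network with $s$ source components, the diameter is at most $(s-1)(m-s)+2m(1+\ln m)$, so the worst case over all connected networks is $m^2/4+O(m\log m)$. For feasible problems with a positive demand at every node but the root, such as the shortest paths problem, a simplex rule is given that needs at most $m(1+\ln m)$ pivots from any dual feasible basis. In the worst case every rule needs $(\frac12-o(1))\,m\log_2 m$ pivots, even on complete graphs.

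**Key words.** linear programming, network flows, diameter of polyhedra, dual simplex method

**AMS subject classifications.** 90C05, 90C35, 52B05

## 1. Introduction.

Let $G$ be a directed graph with nodes $N=\{0,1,\dots,m\}$, $m\ge1$, and edges $E$. Each edge $(i,j)$ has a cost $c_{ij}$, and each node $i\neq0$ has a demand $b_i$. The transhipment problem asks for a cheapest nonnegative flow meeting the demands. Its linear programming dual is

$$\text{DTP:}\qquad \text{Max}\ \sum_{i=1}^m b_iy_i\qquad\text{subject to}\quad y_j-y_i\le c_{ij}\ \ ((i,j)\in E),\qquad y_0=0 .$$

We write $P$ for the feasible region of DTP. It is bounded exactly when $G$ is strongly connected, and is then also known as a polytrope [JoKu10]. The *diameter* of $P$ is the largest distance between two vertices in its graph.

Balinski [Bal84] treated complete bipartite networks with $s$ supply nodes and $m+1-s$ demand nodes. He showed that their diameter is at most $(s-1)(m-s)$ and that this value is attained. Adler and Cosares [AdCo90] showed that a dual feasible branching is within $\min(|E|-m,\binom{m+1}{2})$ pivots of every feasible basis. They deduced the Hirsch bound $m^2$ for complete directed graphs, and showed that their first bound also holds for Dantzig's rule when $b>0$.

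For arbitrary networks, Borgwardt, Finhold and Hemmecke [BFH16] later obtained the diameter bound $\min(m|E|,(m+1)^3/6)$. The strongly polynomial dual simplex methods of [OPT93] and [ArJi97] allow arbitrary demands, but their pivot bounds are at least quadratic in $m$. On the primal side, the Hirsch conjecture for network flow polytopes is proved in [BDF18]. We know of no earlier subquadratic diameter bound for complete directed graphs with arbitrary costs.

Balinski's examples might suggest that none exists. We show that quadratic distances require many *source components*, that is, strongly connected components that no edge enters. Our bounds are expressed through

$$D(m)=\sum_{k=1}^m\Big\lfloor \frac mk\Big\rfloor\le m(1+\ln m).$$

Section 2 collects the facts we need about trees and pivots. In § 3 we show that, if $G$ contains a branching, a feasible branching can be reached from any feasible basis in $D(m)$ pivots. The diameter is then at most $2D(m)$, which is less than $m^2$ for all $m\ge5$. In § 4 we construct networks, with unbounded polyhedra, in which reaching a branching takes $(\frac12-o(1))m\log_2m$ pivots. In § 5 we bound the diameter by $(s-1)(m-s)+2D(m)$ when there are $s$ source components, and conclude that the worst case is $\Theta(ms+m\log m)$ for $s\le m/2$. In § 6 we turn the method of § 3 into a simplex rule for $b>0$. Its worst case is within a factor $2\ln2+o(1)\approx1.39$ of that of the best possible rule.

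## 2. Preliminaries.

Throughout, $G$ is connected when directions are ignored and has no directed cycle of negative cost. Thus $P$ has a vertex. The edge $(i,j)$ has *tail* $i$ and *head* $j$. It *enters* a node set $X$ if $i\notin X$ and $j\in X$. Its *slack* at $y$ is $c_{ij}+y_i-y_j$, and it is *tight* if the slack is zero. Trees, paths and components are understood without regard to direction unless stated otherwise.

For $y\in P$, let $G(y)$ be the graph on $N$ formed by the tight edges. The dimension of the smallest face of $P$ containing $y$ is one less than the number of components of $G(y)$.

The bases of DTP are the spanning trees of $G$. The *solution* of a spanning tree $T$ is the vector $y$ with $y_0=0$ that makes all edges of $T$ tight, and $T$ is *feasible* if $y\in P$. The solutions of feasible trees are the vertices of $P$. Two feasible trees are *adjacent* if they share $m-1$ edges, and passing from one to the other is a *pivot*. An instance is *nondegenerate* if each vertex has only one feasible tree.

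The next two propositions are standard.

**PROPOSITION 1.** *The solutions $y,y'$ of two adjacent feasible trees are equal or adjacent vertices, and either $y'\ge y$ or $y'\le y$. Conversely, any two adjacent vertices are the solutions of two adjacent feasible trees.*

*Proof.* The $m-1$ common edges form a forest with two components, so they define a face of dimension at most one. The vector $y'-y$ vanishes on the component of node $0$ and is constant on the other.

For the converse, take a spanning forest of the tight graph at the midpoint of $y$ and $y'$. It has $m-1$ edges, all tight at both $y$ and $y'$. Extend it to a spanning tree of $G(y)$ and to one of $G(y')$. □

If $(i,j)\in T$, the *tail side* of $(i,j)$ is the node set of the component of $T-(i,j)$ containing $i$.

**PROPOSITION 2.** *Let $T$ be a feasible tree and let $X$ be the tail side of $(i,j)\in T$. Suppose that some edge of $G$ enters $X$, and let $(p,q)$ be one of least slack at the solution of $T$. Then $T-(i,j)+(p,q)$ is a feasible tree.*

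*Proof.* Add the slack of $(p,q)$ to every coordinate in $X$. Only edges entering $X$ lose slack, and none becomes violated. All edges of the new tree are tight. If $0\in X$, subtract a constant from all coordinates to restore $y_0=0$. □

We call this operation *pivoting on* $(i,j)$.

A *root set* $R$ consists of one node from each source component of $G$. Every node is reachable from $R$ by a directed path, and no node of $R$ is reachable from another. A spanning tree is *rooted at* $R$ if it contains a directed path from $R$ to every node. A tree rooted at $\{r\}$ is a *branching out of* $r$, and if $G$ contains one then $\{r\}$ is a root set.

Reversing all edges replaces $P$ by $-P$. Hence every statement about branchings out of a node, or about source components, has a counterpart for branchings into a node, or for sink components.

**LEMMA 1.** *Any two feasible branchings $T,T'$ out of $r$ have the same solution and are at most $m$ pivots apart. If $r=0$, this solution $y^*$ satisfies $y\le y^*$ for all $y\in P$.*

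*Proof.* For $y\in P$, the difference $y_v-y_r$ is at most the cost of any directed path from $r$ to $v$. At the solution of a feasible branching, equality holds for the path in the branching. This gives both assertions about solutions.

Now process the nodes $v\ne r$ in order of their depth in $T'$, replacing the edge of $T$ with head $v$ by that of $T'$. After each replacement the processed nodes are reachable from $r$ along $T'$. The other nodes are reachable along $T$ from $r$ or from a processed node. So every intermediate graph is a branching made of tight edges. □

## 3. The distance between feasible bases when a branching exists.

As in [AdCo90], we connect two feasible bases by leading both to a branching. The method of [AdCo90] grows a single tree from the root. We instead cover the nodes by many directed trees and repeatedly dissolve the lightest one, letting its nodes join any of the others.

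Fix a root set $R$. Along with the current feasible tree $T$ we keep a subset $F\subseteq T$. Every node is the head of at most one edge of $F$, and no node of $R$ is the head of any.

The components of $(N,F)$ are called *clusters*. Each cluster is a tree directed away from one node, its *leader*. A cluster is *loose* if its leader is not in $R$, in which case it contains no node of $R$. The *weight* $\omega(U)$ of a node set $U$ is the number of edges of $T$ whose tail lies in $U$.

Start with $F=\emptyset$, and repeat the following phase while a loose cluster exists.

> **Phase.** Choose a loose cluster $U$ of least weight. Let $w$ be its leader, and choose $r\in R$ from which $w$ is reachable in $G$. While $U\ne\emptyset$, perform the first applicable step.
>
> *Transfer.* If some $(p,q)\in T$ enters $U$, delete from $F$ the edge with head $q$, if there is one, and add $(p,q)$ to $F$. Node $q$ and its descendants in $F$ leave $U$ and join the cluster of $p$.
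>
> *Pivot.* Otherwise, follow the path in $T$ from $w$ to $r$, and pivot on its first edge having exactly one end in $U$.

**LEMMA 2.** *Every step of a phase can be carried out. The phase reduces the number of loose clusters by one, and its number of pivots is at most the initial weight of $U$.*

*Proof.* A transfer does not change $T$. It preserves the conditions on $F$, because $q\notin R$. It makes $U$ smaller, so it does not increase $\omega(U)$. If $q\neq w$, what remains of $U$ is still a cluster with leader $w$. If $q=w$, then $U$ becomes empty. In both cases all other clusters keep their leaders.

Consider a pivot step. The specified edge exists because $w\in U$ and $r\notin U$. No edge of $T$ enters $U$, so this edge is $(i,j)$ with $i\in U$ and $j\notin U$. It joins different clusters and so is not in $F$.

Let $X$ be its tail side. Since $F$ connects $U$, we have $U\subseteq X$. Since $(i,j)$ lies on the tree path from $w$ to $r$, we have $r\notin X$. A directed path from $r$ to $w$ in $G$ therefore contains an edge entering $X$, and Proposition 2 applies.

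The new tree still contains $F$. The edge removed has its tail in $U$, while the edge inserted has its tail outside $X$, hence outside $U$. So $\omega(U)$ falls by exactly one.

Thus the number of pivots is at most the initial weight of $U$, and the number of transfers is at most its initial size. When the phase ends, $w$ is the only leader that has disappeared, and no new leader has appeared. □

**THEOREM 1.** *Let $R$ be a root set. From any feasible tree, some feasible tree rooted at $R$ can be reached in at most $D(m)$ pivots. In particular, if $G$ contains a branching out of $r$, then every feasible tree is within $D(m)$ pivots of a feasible branching out of $r$.*

*Proof.* The clusters are disjoint and $T$ has $m$ edges, so their weights sum to $m$. When there are $k$ loose clusters, the lightest has weight at most $\lfloor m/k\rfloor$. Initially $k=m+1-|R|\le m$. By Lemma 2, the total number of pivots is at most $\sum_{k=1}^m\lfloor m/k\rfloor$.

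At the end all leaders lie in $R$, so $F$ contains a directed path from $R$ to every node. □

No nondegeneracy assumption was used, and ties for the entering edge may be broken arbitrarily. Since $\lfloor m/k\rfloor\le m+1-k$, we have $D(m)\le\binom{m+1}{2}$, with strict inequality for $m\ge3$.

**THEOREM 2.** *Suppose that $G$ contains a branching out of, or into, some node. This holds whenever $P$ is bounded, and in particular when $G$ is complete. Then*

$$\operatorname{diam}P\le 2D(m)\le 2m(1+\ln m).$$

*Any two feasible bases are at most $2D(m)$ pivots apart if the instance is nondegenerate, and at most $2D(m)+m$ pivots apart in general.*

*Proof.* By reversal, we may assume the branching is directed out of a node $r$. Apply Theorem 1 to each of two feasible trees. By Lemma 1, the resulting branchings have the same solution and are at most $m$ pivots apart. In a nondegenerate instance they coincide. Proposition 1 gives the statement about vertices. □

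## 4. A lower bound on the distance to a branching.

We now show that the logarithm in Theorems 1 and 2 is needed. The costs below use the bit-reversal permutation. This choice, and the counting of alternations at each binary digit, are borrowed from Wilber's lower bounds for binary search trees [Wilb89].

Let $h\ge1$, $k=2^h$ and $M=4k+1$, and let $\ell$ be a positive multiple of $k$. The network has node $0$, *hubs* $1,\dots,k$, and *clients* $v_1,\dots,v_\ell$. For $0\le z<k$, let $\operatorname{rev}(z)$ be obtained by reversing the $h$ binary digits of $z$. For $1\le t\le\ell$ put

$$a_{0t}=0,\qquad a_{it}=k-\operatorname{rev}\big((t-i)\bmod k\big)\quad(1\le i\le k).$$

For fixed $t$, these numbers are a permutation of $0,\dots,k$. We say that $t$ *prefers* $p$ to $p'$ if $a_{pt}>a_{p't}$. Comparing two reversed numbers amounts to comparing the original digits from the least significant one upward. This gives two properties.

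**(A)** For $0\le j\le h$, the index $t$ prefers every hub congruent to $t$ modulo $2^j$ to every hub that is not, and to node $0$.

**(B)** Let $0\le j<h$, and let $i\equiv t$ and $i'\equiv t+2^j \pmod{2^{j+1}}$ be hubs. Then every index $\tau$ with $t\le\tau<t+2^j$ prefers $i$ to $i'$.

For (B), note that the residues of $\tau-i$ and $\tau-i'$ agree in digits $0,\dots,j-1$, while digit $j$ is $0$ in the first and $1$ in the second.

The edges and their costs are

$$\begin{array}{lll}
(p,v_t), & \text{cost } -a_{pt}M^t, & 0\le p\le k,\ \ 1\le t\le \ell,\\
(0,i), & \text{cost } M^{\ell+1}, & 1\le i\le k,\\
(i,0), & \text{cost } 0, & 1\le i\le k.
\end{array}$$

Every feasible $y$ has $y_i\ge0$ at the hubs and $y_{v_t}\le0$ at the clients. Two vertices of $P$ are

$$y^0:\quad y_i=0,\ \ y_{v_t}=-kM^t,\qquad\qquad y^*:\quad y_i=M^{\ell+1},\ \ y_{v_t}=0 .$$

The second is the solution of the branching formed by all edges out of node $0$.

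Let $y$ be any vertex, $T$ a feasible tree with solution $y$, and $i$ a hub. The path in $T$ from $0$ to $i$ may begin with an edge between $0$ and a hub, which changes $y$ by $0$ or $M^{\ell+1}$. The rest consists of segments $p,v_t,p'$, along which

$$y_{p'}-y_p=(a_{p't}-a_{pt})M^t. \tag{1}$$

Hence $y_i=\sum_{t=1}^{\ell+1}\gamma_tM^t$ with integers $|\gamma_t|\le k$. For $t\le\ell$ we have $\gamma_t\neq0$ exactly when the path visits $v_t$. We have $\gamma_{\ell+1}\ne0$ exactly when it uses an edge of cost $M^{\ell+1}$.

Define the *level* $x_i$ to be the largest $t$ with $\gamma_t\neq0$, or $0$ if there is none, and put $x_0=0$. Since $y_i\ge0$ and $k(M+\dots+M^{t-1})<M^t/4$, for $1\le t\le\ell+1$ we have

$$x_i<t\ \Rightarrow\ 0\le y_i<\tfrac14M^t,\qquad\qquad x_i\ge t\ \Rightarrow\ y_i>\tfrac34M^t. \tag{2}$$

In particular the levels depend only on $y$. For $1\le t\le\ell$ let

$$W_t=\{p\in\{0,\dots,k\}: x_p<t\}.$$

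This set contains $0$. The member of $W_t$ that $t$ prefers most is the *owner* $o_t$ of $t$.

**LEMMA 3.** *Let $T$ be a feasible tree with solution $y$, and let $1\le t\le\ell$.*

(a) *If $(p,v_t)$ is tight, then $x_p\le t$.*

(b) *The only tight edge from $W_t$ to $v_t$ is $(o_t,v_t)$, and it is the last edge of the path in $T$ from $0$ to $v_t$.*

(c) *If a hub $i$ has level $t$, then $t$ prefers $i$ to every member of $W_t$.*

*Proof.* (a) We have $y_p=y_{v_t}+a_{pt}M^t\le kM^t<M^{t+1}/4$. Apply (2).

(b) Write $o=o_t$. For $p\in W_t\setminus\{o\}$, (2) gives

$$y_p-a_{pt}M^t\ \ge\ M^t-a_{ot}M^t\ >\ y_o-a_{ot}M^t\ \ge\ y_{v_t},$$

so $(p,v_t)$ is not tight. Now let $p$ precede $v_t$ on the tree path from $0$. By (a), $x_p\le t$. The path to $p$ avoids $v_t$, so $x_p\neq t$. Thus $p\in W_t$, and so $p=o$.

(c) The tree path from $0$ to $i$ visits $v_t$, so by (b) it contains a segment $o,v_t,i'$. Here $x_{i'}\ge t$. If $i'\ne i$, the path continues from $i'$ to a client $v_\tau$. Then (b) gives $\tau>x_{i'}\ge t$, contradicting $x_i=t$. Hence $i'=i$. By (2) we have $y_i>y_o$, and then (1) gives $a_{it}>a_{ot}$. □

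**LEMMA 4.** *In a step between adjacent vertices, each set $W_t$ changes by at most one element, and at most one index $t$ changes its owner.*

*Proof.* Let $T,T'$ be adjacent feasible trees for the two vertices $y,y'$. By Proposition 1 and symmetry we may assume $y'\ge y$. Then $W'_t\subseteq W_t$ by (2), where primes refer to $y'$.

Let $E_t$ consist of the edges $(i,0)$ and all edges into $v_1,\dots,v_{t-1}$. By (2) and Lemma 3(a), the edges of $T\cap E_t$ have both ends in $W_t\cup\{v_1,\dots,v_{t-1}\}$. By the definition of level and Lemma 3(b), the tree path from $0$ to any node of this set lies in $E_t$. So $T\cap E_t$ is a spanning tree of the set, and

$$|T\cap E_t|=|W_t|+t-2 .$$

The same holds for $T'$. A pivot changes the left side by at most one, which proves the first assertion.

If $o'_t\ne o_t$, then $o'_t\in W_t\setminus\{o_t\}$. By Lemma 3(b), the edge $(o'_t,v_t)$ belongs to $T'$ but is not tight at $y$. It is therefore the unique edge of $T'\setminus T$, and this determines $t$. □

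**THEOREM 3.** *In the network above, every path from $y^0$ to $y^*$ in the graph of $P$ has at least $\ell(1+h/2)$ steps. Consequently, for every large $m$ there is a network on $m+1$ nodes in which some vertex is at distance at least*

$$\tfrac12\,m\log_2m-O(m\log\log m)$$

*from the solution of a feasible branching out of node $0$.*

*Proof.* Fix a path. By Lemma 4 it is enough to count changes of owner along it. Each index is owned by a hub at $y^0$ and by node $0$ at $y^*$, so at least $\ell$ changes involve node $0$.

A change from one hub to another has *type* $j$ if the two hubs are congruent modulo $2^j$ but not modulo $2^{j+1}$. Let $0\le j<h$, $t\ge1$ and $t'=t+2^j\le\ell$. We claim that a change of type $j$ occurs at $t$ or at $t'$.

Let $I$ and $I'$ be the sets of hubs congruent modulo $2^{j+1}$ to $t$ and to $t'$, respectively. Both meet $W_t$ at $y^0$, and neither does at $y^*$. Consider the first step after which one of them misses $W_t$. By Lemma 4, the other still meets $W_t$ after this step.

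*Case 1: $I$ misses $W_t$ after the step.* By (A), the owner of $t$ lies in $I$ before the step and in $I'$ after it. This is a change of type $j$ at $t$.

*Case 2: $I'$ misses $W_t$ after the step.* At that time some hub of $I$ has level less than $t$. By (B) and Lemma 3(c), no hub of $I'$ can then have a level $\tau$ with $t\le\tau<t'$. So after the step $I'$ misses $W_{t'}$, while $I$ meets it. Before the step $I'$ met $W_t\subseteq W_{t'}$. By (A), the owner of $t'$ passes from $I'$ to $I$. This is a change of type $j$ at $t'$, and the claim is proved.

Since $2^{j+1}$ divides $\ell$, the indices $1,\dots,\ell$ split into $\ell/2$ disjoint pairs $\{t,t+2^j\}$. So there are at least $\ell/2$ changes of each of the $h$ types. With the changes involving node $0$, this gives $\ell(1+h/2)$.

Given a large $m$, choose $k=2^h$ with $m/(2\log_2m)<k\le m/\log_2m$. Let $\ell$ be the largest multiple of $k$ with $k+\ell\le m$. Attach each of the remaining $m-k-\ell$ nodes by a single edge of cost $0$ from node $0$. This multiplies $P$ by half-lines and does not change its graph. Since $\ell>m-2m/\log_2m$ and $h>\log_2m-\log_2\log_2m-1$, the estimate follows. □

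## 5. The diameter for arbitrary networks.

When $G$ has several source components, trees rooted at $R$ can have different solutions. We connect these solutions through a dual transportation polyhedron.

The next lemma is Balinski's theorem [Bal84] when the bipartite graph is complete. We need it for incomplete graphs too, so we include a proof. It follows his signature method; see also [KLS87].

**LEMMA 5.** *Let $H$ be a connected network whose nodes are partitioned into nonempty sets $R$ and $C$, with every edge directed from $R$ to $C$. Its dual polyhedron has diameter at most $(|R|-1)(|C|-1)$.*

*Proof.* Let $S$ be the current feasible tree and $S'$ the target. Let $\delta(v)$ be the in-degree of $v$ in $S'$ minus its in-degree in $S$, and put $\delta(X)=\sum_{v\in X}\delta(v)$. Then $\delta$ vanishes on $R$ and sums to zero. Each node of $C$ has in-degree at least one in both trees. So the *surplus* $\sum_v\max(0,-\delta(v))$ is at most $|S|-|C|=|R|-1$.

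We show that a positive surplus can be reduced by one in at most $|C|-1$ pivots. We maintain a node set $X$ inducing a subtree of $S$, and a node $a\in X\cap C$, such that

- $\delta(a)<0\le\delta(X)$;
- every edge of $S$ with exactly one end in $X$ is incident to $a$.

To begin, take $X=R\cup C$ and any $a$ with $\delta(a)<0$.

Deleting $a$ from the subtree on $X$ leaves a component $X'$ with $\delta(X')\ge1$. This component is the tail side of an edge $(i,a)\in S$. Exactly $|X'|-1$ edges of $S$ have their head in $X'$, so at least $|X'|$ edges of $S'$ do. One of the latter must enter $X'$. We may therefore pivot on $(i,a)$, and the inserted edge has some head $q\in X'\cap C$.

The pivot raises $\delta(a)$ by one and lowers $\delta(q)$ by one. If now $\delta(q)\ge0$, the surplus has fallen. Otherwise it is unchanged, and $(X',q)$ has the two properties above, so we continue with this pair. With each pivot $|X\cap C|$ decreases and stays positive. Hence the surplus falls within $|C|-1$ pivots.

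After at most $(|R|-1)(|C|-1)$ pivots we have $\delta=0$. Suppose that the solutions $y,y'$ of $S,S'$ still differ. Let $Z$ be the set of nodes where $z=y'-y$ is largest. It is a nonempty proper subset.

Feasibility of $y'$ gives $z_j\le z_i$ for $(i,j)\in S$. So the edges of $S$ with head in $Z$ lie inside $Z$, and there are at most $|Z|-1$ of them. Feasibility of $y$ gives $z_j\ge z_i$ for $(i,j)\in S'$. So every edge of $S'$ meeting $Z$ has its head in $Z$. A spanning tree has at least $|Z|$ edges meeting a proper subset $Z$. Thus $\delta(Z)\ge1$, a contradiction. □

**LEMMA 6.** *Let $R$ be a root set of $G$ with $|R|=s$. The solutions of any two feasible trees rooted at $R$ are at distance at most $(s-1)(m-s)$ in the graph of $P$.*

*Proof.* Let $C=N\setminus R$. Let $d(r,v)$ be the least cost of a directed path from $r$ to $v$, or $\infty$ if there is none. Form a network $H$ on $N$ with an edge $(r,v)$ of cost $d(r,v)$ for each $r\in R$ and $v\in C$ with $d(r,v)<\infty$. Let $Q$ be its dual polyhedron. Clearly $P\subseteq Q$.

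Let $y$ be the solution of a feasible tree $T$ rooted at $R$. For each $(i,j)\in T$, some $r\in R$ has directed paths in $T$ to both $i$ and $j$. So each of $i,j$ either equals $r$ or is joined to $r$ by a tight edge of $H$. Hence $H(y)$ is connected. Thus $H$ is connected and $y$ is a vertex of $Q$. By Lemma 5, it remains to show that adjacent vertices of $Q$ are adjacent vertices of $P$.

Call $y\in Q$ *saturated* if every node of $C$ is the head of a tight edge of $H$. Such a point satisfies $y_v=\min_{r\in R}(y_r+d(r,v))$ for all $v\in N$. For $(i,j)\in E$, choose $r$ attaining this minimum at $i$. Then

$$y_j\le y_r+d(r,j)\le y_r+d(r,i)+c_{ij}=y_i+c_{ij},$$

so $y\in P$. If $(r,v)$ is tight in $H$, the slacks along a cheapest directed path from $r$ to $v$ in $G$ sum to zero, so all of them vanish. Therefore $G(y)$ has no more components than $H(y)$.

Every vertex of $Q$ is saturated, and so is a vertex of $P$. Let $y$ be the midpoint of two adjacent vertices of $Q$, so that $H(y)$ has two components. If some $v\in C$ were isolated in $H(y)$, we could lower $y_v$ indefinitely relative to the other coordinates while staying in the same face. This is impossible because the face is bounded.

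So $y$ is saturated and lies in a face of $P$ of dimension at most one. That face contains both vertices, which are therefore adjacent in $P$. □

**THEOREM 4.** *If the connected network $G$ has $s$ source components, then*

$$\operatorname{diam}P\le(s-1)(m-s)+2D(m).$$

*The same holds with $s$ the number of sink components.*

*Proof.* Apply Theorem 1 at each of two given vertices, and join the results by Lemma 6. For sink components, reverse all edges. □

**COROLLARY.** *Let $\Delta(m,s)$ be the largest diameter of $P$ over connected networks with $m+1$ nodes and exactly $s$ source components. As $m\to\infty$,*

$$\Delta(m,s)=\Theta(ms+m\log m)\quad\text{uniformly for }1\le s\le m/2,$$

*and*

$$\max_{1\le s\le m}\Delta(m,s)=\tfrac14m^2+O(m\log m).$$

*Proof.* The upper bounds follow from Theorem 4 and the inequality $(s-1)(m-s)\le(m-1)^2/4$.

For suitable costs, the complete bipartite network with $s$ supply nodes and $m+1-s$ demand nodes has diameter exactly $(s-1)(m-s)$ ([Bal84]; see also [BFH16, § 1]). So $\Delta(m,s)\ge(s-1)(m-s)$. Taking $s=\lfloor m/2\rfloor$ proves the second statement.

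For $s\le m/2$, take the network of Theorem 3 on $m-s+2$ nodes. Add $s-1$ nodes, each with a single edge into $v_1$. The result has $s$ source components, and the graph of its polyhedron is unchanged. Hence $\Delta(m,s)=\Omega(m\log m)$. Together with $\Delta(m,s)\ge(s-1)m/2$, this proves the first statement. □

## 6. The simplex method for positive demands.

Let $b>0$, as in the shortest paths problem. The transhipment problem is then feasible exactly when $G$ contains a branching out of node $0$. If the tail side $X$ of a tree edge does not contain $0$, pivoting on that edge increases the objective at the rate $\sum_{i\in X}b_i$, its reduced cost. The following theorem replaces the term $\binom{m+1}{2}$ in [AdCo90, Theorem 4], using a different pivot rule.

**THEOREM 5.** *Let $b>0$.*

(a) *If $G$ contains a branching out of node $0$, the procedure of § 3 with $R=\{0\}$ solves DTP from any feasible basis in at most $D(m)\le m(1+\ln m)$ pivots, degenerate ones included. Every edge it drops has positive reduced cost.*

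(b) *For every large $m$ there are costs on the complete directed graph with $m+1$ nodes, and a feasible starting basis, from which every simplex rule needs at least $\frac12m\log_2m-O(m\log\log m)$ pivots.*

*Proof.* (a) The proof of Lemma 2 shows that the tail side of each dropped edge avoids $r=0$, so its reduced cost is positive. By Theorem 1, the procedure reaches a feasible branching out of $0$ within $D(m)$ pivots. By Lemma 1, its solution is optimal.

(b) Take the network of Theorem 3, with $y^0$ and $y^*$ extended by zeros on the attached nodes. Add all missing edges, with costs so large that they have positive slack throughout the box $y^0\le y\le y^*$. Start at a feasible tree for $y^0$. By Lemma 1, $y^*$ is the unique optimum and bounds every feasible point from above.

A simplex pivot does not decrease the objective. Since $b>0$, Proposition 1 shows that it does not decrease any coordinate. All iterates therefore stay in the box, where no added edge is tight. They form a path from $y^0$ to $y^*$ in the original polyhedron, possibly with repetitions, and Theorem 3 applies. □

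## 7. Remarks.

The worst-case distance to a branching, and the worst-case number of pivots of the best simplex rule for $b>0$, both lie between $(\frac1{2\ln2}-o(1))\,m\ln m$ and $(1+o(1))\,m\ln m$. We have not determined the exact constants.

For bounded $P$, we do not know whether the logarithm in Theorem 2 is needed. The polyhedron of § 4 is unbounded, and for its completion in § 6 we have shown only that monotone paths are long. A linear lower bound comes from the cyclohedron, which occurs as the combinatorial type of such a polytope (see [EHR18]) and has diameter $\frac52m-O(\sqrt m)$ [Pour17].

When $G$ contains a branching, Theorem 2 implies the Hirsch bound as soon as $P$ has at least $2D(m)+m$ facets. The Hirsch conjecture for sparser networks is not settled here. For those, the bound $|E|-m$ of [AdCo90] on the distance to a branching can be smaller than $D(m)$, and it would be interesting to know whether $O(m\log(2|E|/m))$ pivots always suffice.
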